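# The Price of an Unknown Horizon in Linear Bandits: Exact Minimax Constants in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimax regret of the stochastic linear bandit on the $d$-dimensional unit ball has order $d\sqrt T$. We determine its leading constant as $d\to\infty$, under standard Gaussian noise, and show that the constant depends on whether the learner knows the horizon $T$. First, the best guarantee that one policy can meet at all horizons is $(\sqrt2+o(1))\,d\sqrt T$. Second, for a known horizon above a constant multiple of $d^2$, the minimax regret is $(c_*+o(1))\,d\sqrt T$, where $c_*\approx1.0935$ is given by an explicit one-variable maximization. We also find the constant for shorter horizons. An unknown horizon therefore raises the minimax regret by about 29%. Both bounds are attained by explicit policies that do not know the norm of the parameter. The lower bounds rest on the fact that the path of posterior means is nearly low-dimensional, which reduces every adaptive policy to a scalar deterministic control problem.

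## 1 Introduction

A *stochastic linear bandit* is a sequential decision problem in which each action both earns a reward and measures an unknown vector $\theta\in\mathbb R^d$ [6, 14]. In round $t$ the learner picks $x_t$ in the Euclidean unit ball and observes $\langle\theta,x_t\rangle$ plus standard Gaussian noise. The regret of a policy $\pi$ is
$$
R_T^\pi(\theta)=T\|\theta\|-\mathbb E\sum_{t=1}^T\langle\theta,x_t\rangle .
$$

Consider a service that recommends items to a user with unknown tastes. If it knows how long the user will stay, it can experiment early and then stop. Its benchmark is the minimax regret
$$
V(d,T)=\inf_\pi\ \sup_{\|\theta\|\le1}R^\pi_T(\theta).
$$
If the user may leave at any moment, a single policy must serve all horizons. The benchmark is then the *anytime constant*
$$
A(d)=\inf_\pi\ \sup_{T\ge1}\ \sup_{\|\theta\|\le 1}\frac{R^\pi_T(\theta)}{d\sqrt T}.
$$

The order $d\sqrt T$ is classical [10, 14, 18]. The known upper and lower bounds are separated by large constant factors, so they cannot decide whether knowing the horizon helps. To our knowledge, both this question and the values of the two constants have been open. We settle them in high dimension.

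### 1.1 Overview of the results

#### 1.1.1 Unknown Horizon

Our anytime policy probes symmetrically around its current estimate of the best action. It chooses the size of the probes so that probing and estimation error cost about the same. No policy has a better leading constant.

**Theorem 1 (Unknown horizon, informal).** *$A(d)\to\sqrt2$ as $d\to\infty$. The lower bound holds even if the guarantee is required only for all sufficiently large $T$.*

#### 1.1.2 Known Horizon

When $T$ is known, it is better to explore more at first and taper off. Our policy estimates the signal strength and plugs it into the solution of a deterministic control problem.

**Theorem 2 (Known horizon, informal).** *There is a constant $\tau_*\approx280$ such that $V(d,T)/(d\sqrt T)\to c_*$ as $d\to\infty$, uniformly over $T\ge\tau_*d^2$, where*
$$
c_*^2=2\max_{0\le h<1}\,(1-h)\left(\frac{h^3}{1-h^2}-h+\frac{\arcsin h}{\sqrt{1-h^2}}\right),\qquad c_*\approx1.0935 .
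$$

The formal statements are Theorems 3–6. They identify the constants in the limit $d\to\infty$. We do not determine them for fixed $d$, and we have not optimized the error terms.

### 1.2 Related Work

**Linear bandits on the ball.** Optimistic algorithms achieve $d\sqrt T$ up to logarithmic factors on general action sets [1, 6]. Rusmevichientong and Tsitsiklis [14] obtained the order $d\sqrt T$ on the sphere, and Lattimore and Szepesvári [10, Theorem 24.2] give the lower bound $d\sqrt T/(16\sqrt3)$. Zhang, Hadiji and Combes [18] match upper and lower bounds on ellipsoids up to a universal factor, by estimating the norm and then exploring and committing. Thompson sampling [15, 16] is known to be optimal up to logarithmic factors on smooth, strongly convex action sets [2].

Our lower bound builds on [14], which uses a Gaussian prior and measures exploration orthogonally to the final posterior mean. We remove a subspace that approximates all the posterior means, and this makes the argument tight. Actions that combine the estimated direction with an orthogonal perturbation appear in Deshpande and Montanari [8]. Localized exploration is also used in dynamic pricing [5]. Rajaraman et al. [13] describe learning in ridge bandits through differential equations, without sharp constants.

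**Unknown horizons.** In full-information learning, Luo and Schapire [12] study the cost of an unknown horizon. Harvey et al. [9] determine the optimal anytime regret for two experts and show that it exceeds the fixed-horizon value. For bandits, anytime policies [7] and doubling tricks [4] preserve the minimax order while losing constant factors. Those upper bounds do not show that any loss is necessary.

**Sharp constants.** Diffusion limits characterize optimal risk for a fixed finite number of arms [3]. In adaptive control, Wang and Janson [17] compute the exact regret of one algorithm, local minimax rates are studied in [11, 19], and sharp constants for a trade-off between probing and identification are studied in [20]. Our results concern the worst case over the whole parameter ball, and compare known and unknown horizons.

### 1.3 Notation and Definitions

The norm $\|\cdot\|$ is Euclidean and $x_+=\max(x,0)$. The letter $C$ denotes absolute constants that may change from line to line. Throughout, $d$ exceeds a sufficiently large absolute constant, and $o(1)$ refers to $d\to\infty$. For $s\ge0$ we write
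$$
\rho(s)=\sqrt{s/(1+s)} .
$$

## 2 Preliminaries

### 2.1 Problem Setup

A policy is an infinite sequence of possibly randomized rules, the $t$-th of which chooses $x_t$ with $\|x_t\|\le1$ from the past observations. The observation is $y_t=\langle\theta,x_t\rangle+\omega_t$, where the $\omega_t$ are independent $N(0,1)$ variables. In the definition of $V(d,T)$ the policy may depend on $T$. In the definition of $A(d)$ it may not.

For a signal strength $r>0$, the natural measure of time is
$$
\tau=\frac{r^2T}{d^2},\qquad\text{so that}\qquad \frac{d^2}{r}=\frac{d\sqrt T}{\sqrt\tau},\qquad rT=\sqrt\tau\,d\sqrt T. \tag{1}
$$
The lower bounds use a thin shell and the Bayes regret under a Gaussian prior:
$$
\Theta_r=\Big\{\theta:\ \big|\|\theta\|/r-1\big|\le d^{-1/4}\Big\},\qquad
B^\pi_T(r)=\mathbb E_{\theta\sim N(0,r^2I/d)}\,R^\pi_T(\theta).
$$

### 2.2 A Deterministic Exploration Problem

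A *schedule* is a measurable function $a:[0,\infty)\to[0,1]$. Its accumulated information and its loss are
$$
s(u)=\int_0^u a(u')\,du',\qquad L_a(\tau)=\int_0^\tau\Big(1-\rho(s(u))\sqrt{1-a(u)}\Big)\,du .
$$
Here $a$ represents the fraction of the squared length of an action spent on exploration. The factor $\rho(s)$ represents the cosine between the current estimate and $\theta$.

For $h\in[0,1)$, let $s_h=h^2/(1-h^2)$, so that $\rho(s_h)=h$. Define
$$
g_h(s)=\frac{h+\sqrt{h^2-\rho(s)^2}}{2}\quad(0\le s\le s_h),\qquad G(h)=\int_0^{s_h}g_h(s)\,ds,
$$
$$
\Phi(\tau)=\inf_{0\le h<1}\big\{(1-h)\tau+G(h)\big\}.
$$
As an infimum of affine functions, $\Phi$ is concave. It satisfies $0\le\Phi(\tau)\le\tau$.

**Proposition 1 (The function $\Phi$).**

1. *We have $G(h)=\frac12\Big(\frac{h^3}{1-h^2}-h+\frac{\arcsin h}{\sqrt{1-h^2}}\Big)$. The infimum defining $\Phi(\tau)$ is attained at the unique solution $h(\tau)$ of $G'(h)=\tau$.*
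2. *For $\tau,\tau'>0$, the function $\mu(\tau)=1-h(\tau)$ satisfies*
$$
\mu(\tau)\ge\frac1{2\sqrt{1+\tau}},\qquad \Big|\log\frac{\mu(\tau')}{\mu(\tau)}\Big|\le2\Big|\log\frac{\tau'}{\tau}\Big| .
$$
3. *The ratio $\Phi(\tau)/\sqrt\tau$ tends to $1$ as $\tau\to\infty$. It attains its maximum $c_*$ at some finite $\tau_*$. Moreover, $c_*^2=4\max_h(1-h)G(h)$ and $1<c_*<\sqrt2$.*

Numerically, the maximizing $h$ is about $0.967$, which gives $\tau_*\approx280$ and $c_*\approx1.0935$. No proof uses these decimal values.

**Proposition 2 (Loss of a schedule).** *Every schedule $a$ satisfies the following.*

1. *$L_a(\tau)\ge\Phi(\tau)$ for all $\tau\ge0$.*
2. *For all $1\le M<M'$,*
$$
\max_{M\le\tau\le M'}\frac{L_a(\tau)}{\sqrt\tau}\ge\sqrt2-\frac4{\log(M'/M)} .
$$

**Remark 1.** The schedule determined by $a=1/(1+s)$ has $L_a(\tau)=s(\tau)=\sqrt{1+2\tau}-1\le\sqrt{2\tau}$. Our anytime policy is a data-driven version of this schedule.

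### 2.3 From Policies to Schedules

The next result is the source of all our lower bounds. It says that no adaptive policy does appreciably better than a deterministic schedule.

**Proposition 3 (Reduction).** *For every policy $\pi$ and every $r>0$ there is a schedule $a$ such that, for all $T\ge1$ and $\tau=r^2T/d^2$,*
$$
\min\Big\{B^\pi_T(r),\ \sup_{\theta\in\Theta_r}R^\pi_T(\theta)\Big\}\ \ge\ \Big(\frac{L_a(\tau)}{\sqrt\tau}-8d^{-1/4}\sqrt\tau\Big)\,d\sqrt T .
$$

The posterior mean is a martingale bounded in $L^2$. Its whole path therefore lies close to the span of about $\sqrt d$ of its values. Only the component of an action inside this span earns appreciable reward. Only the component outside it teaches the learner about the remaining $d-O(\sqrt d)$ directions. The schedule records this split. Because it does not depend on $T$, we can compare different horizons.

## 3 Unknown Horizon

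### 3.1 Staged Symmetric Probing

Let $b=\lceil\sqrt d\rceil$. Algorithm 1 runs in stages, each of which produces one isotropic Gaussian observation of $\theta$ with the same precision. A stage with small probes simply lasts longer.

> **Algorithm 1: Staged Symmetric Probing**
>
> **Input:** A rule that selects a level $\alpha_k\in(0,1]$ from $k$ and the statistic $\hat z_k$ below.
>
> For $k=0,1,2,\dots$:
>
> **Step 1.** If $k=0$, let $w_0$ be any unit vector and $\alpha_0=1$. Otherwise set
> $$W_k=\sqrt{\frac{2b}{kd}}\sum_{j<k}Z_j,\qquad w_k=\frac{W_k}{\|W_k\|},\qquad \hat z_k=\max(1,\|W_k\|^2),$$
> and obtain $\alpha_k$ from the rule.
>
> **Step 2.** Set $n_k=\lfloor b/\alpha_k\rfloor+1$, $a_k=b/n_k$ and $v_k=\sqrt{1-a_k}$. Complete $w_k$ to an orthonormal basis $w_k,f_2,\dots,f_d$.
>
> **Step 3.** For each $i=2,\dots,d$, play the pair of actions $v_kw_k\pm\sqrt{a_k}f_i$ in consecutive rounds, $n_k$ times. Denote the rewards of a pair by $y^+$ and $y^-$.
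>
> **Step 4.** Form $Z_k\in\mathbb R^d$. Its $f_i$ coordinate is the average of $(y^+-y^-)/(2\sqrt{a_k})$ over the pairs with index $i$. Its $w_k$ coordinate is the average of $(y^++y^-)/(2v_k)$ over all pairs of the stage, plus independent centered Gaussian noise that raises its variance to $1/(2b)$.

Lemma 1 in the appendix shows that Step 4 is well defined and that the $Z_k$ are independent $N(\theta,I/(2b))$ vectors, whatever rule is used. For an unknown horizon we take
$$
\alpha_k=1/\hat z_k. \tag{2}
$$
This rule uses neither $T$ nor $\|\theta\|$.

### 3.2 Regret Guarantee

**Theorem 3 (Anytime upper bound).** *Algorithm 1 with rule (2) satisfies, for all $T\ge1$ and all $\|\theta\|\le1$,*
$$
R_T(\theta)\le\big(\sqrt2+Cd^{-1/2}\big)\,d\sqrt T .
$$

### 3.3 Optimality

**Theorem 4 (Anytime lower bound).** *For every policy $\pi$ and every $r\in(0,1]$ there is a horizon $T$ with $d^{1/8}\le r^2T/d^2\le2d^{1/4}$ such that*
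$$
\min\Big\{B^\pi_T(r),\ \sup_{\theta\in\Theta_r}R^\pi_T(\theta)\Big\}\ge\Big(\sqrt2-\frac C{\log d}\Big)\,d\sqrt T .
$$
*Consequently, every policy satisfies*
$$
\limsup_{T\to\infty}\ \sup_{\|\theta\|\le1}\frac{R^\pi_T(\theta)}{d\sqrt T}\ge\sqrt2-\frac C{\log d}.
$$

Together, Theorems 3 and 4 give $\sqrt2-C/\log d\le A(d)\le\sqrt2+Cd^{-1/2}$, which proves Theorem 1.

## 4 Known Horizon

### 4.1 A Plug-in Exploration Rule

In the deterministic problem, write the loss rate as $(1-h)+(h-\rho\sqrt{1-a})$ with $h=h(\tau)$. The first part is paid for the whole horizon. The second part, per unit of information gained, is $(h-\rho\sqrt{1-a})/a$. Our rule minimizes an estimate of this ratio.

Let $\varepsilon=d^{-1/48}$. At stage $k\ge1$, compute
$$
\hat\rho_k=\sqrt{1-1/\hat z_k},\qquad \hat\tau_k=\frac{T(\hat z_k-1)}{2bdk},\qquad \hat h_k=h(\hat\tau_k).
$$
Let $\alpha_k$ be the smallest minimizer of
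$$
\widehat F_k(\alpha)=\frac{\hat h_k-\hat\rho_k\sqrt{1-\alpha}}{\alpha}
\qquad\text{over}\qquad
\frac{\varepsilon}{\hat z_k}\le\alpha\le\min\Big(1,\frac1{\varepsilon\hat z_k}\Big). \tag{3}
$$
The constraint keeps the level within a factor $1/\varepsilon$ of rule (2). This limits the damage from a poor estimate, however large $T$ is.

### 4.2 Regret Guarantee

**Theorem 5 (Upper bound at every signal strength).** *Let $\pi_T$ be Algorithm 1 with rule (3). For all $T\ge1$ and $0<\|\theta\|\le1$, with $\tau=\|\theta\|^2T/d^2$,*
$$
R_T^{\pi_T}(\theta)\le\Big(\frac{\Phi(\tau)}{\sqrt\tau}+Cd^{-1/96}\Big)\,d\sqrt T .
$$

### 4.3 Optimality

Define $\Psi(x)=\max_{0<\tau\le x}\Phi(\tau)/\sqrt\tau$. Thus $\Psi(x)=c_*$ for $x\ge\tau_*$.

**Theorem 6 (Minimax regret).** *For all $T\ge1$,*
$$
\Psi(T/d^2)-Cd^{-1/4}\ \le\ \frac{V(d,T)}{d\sqrt T}\ \le\ \Psi(T/d^2)+Cd^{-1/96}.
$$

This proves Theorem 2.

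**Remark 2.** Propositions 2 and 3 give the lower bound $(\Phi(\tau)/\sqrt\tau-o(1))\,d\sqrt T$ on each shell $\Theta_r$ with $\tau$ bounded. This holds even for a learner who is told $r$. The single policy $\pi_T$ meets these bounds on all such shells inside the unit ball, so not knowing the norm costs nothing to leading order.

### 4.4 The Gap between Known and Unknown Horizons

**Corollary 1 (Price of an unknown horizon).**

1. *Uniformly over $T\ge\tau_*d^2$,*
$$
\frac{A(d)\,d\sqrt T}{V(d,T)}\longrightarrow\frac{\sqrt2}{c_*}\approx1.293 .
$$
2. *For every policy $\pi$ and every $r\in(0,1/2]$, there are $T$ and $\theta\in\Theta_r$ such that $R_T^\pi(\theta)\ge(\sqrt2-o(1))\,R^{\pi_T}_T(\theta)$. The $o(1)$ term depends only on $d$.*

The first part compares worst-case guarantees. The second shows that every anytime policy loses the larger factor $\sqrt2$ on some individual instance.

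## 5 Special Case: Gaussian Priors and Thompson Sampling

Suppose that $\theta$ is drawn from the known prior $N(0,r^2I/d)$. Thompson sampling draws $\tilde\theta$ from the current posterior and plays $\tilde\theta/\|\tilde\theta\|$.

**Theorem 7 (Thompson sampling).** *For $r\in(0,1]$ and all $T\ge1$,*
$$
B_T^{\mathrm{TS}}(r)\le\sqrt2\,d\sqrt T+4d^{-1/6}\,rT .
$$
*Consequently,*
$$
\inf_\pi\ \max_{1\le T\le 2d^{9/4}/r^2}\ \frac{B^\pi_T(r)}{d\sqrt T}=\sqrt2+o(1),
$$
*and Thompson sampling attains this value.*

Over this range of horizons, no anytime policy improves on the leading constant in the guarantee for Thompson sampling.

## Appendix A: Proofs

### A.1 Preliminaries

We use the following identity in both the lower and the upper bound. Let $h>0$ and $0\le s\le s_h$, and write $g=g_h(s)$ and $\rho=\rho(s)$. Since $g(h-g)=\rho^2/4$, every real $v$ satisfies
$$
h-\rho v=g(1-v^2)+g(v-v^*)^2,\qquad v^*=\frac{\rho}{2g}\in[0,1]. \tag{4}
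$$

#### A.1.1 Proof of Proposition 1

*Part 1.* For $h>0$, let $\lambda=\sqrt{s_h}$, so that $\arctan\lambda=\arcsin h$. The function $y(s)=\sqrt{1-\rho(s)^2/h^2}$ decreases from $1$ to $0$ on $[0,s_h]$. Its inverse is $s(y)=(1+\lambda^2)/(1+\lambda^2y^2)-1$. Hence
$$
\int_0^{s_h}y(s)\,ds=\int_0^1s(y)\,dy=\frac{(1+\lambda^2)\arctan\lambda}{\lambda}-1 .
$$
Since $g_h=h(1+y)/2$, the formula for $G$ follows. Differentiating it gives
$$
G'(h)=\lambda^2(2+\lambda^2)+\tfrac12\lambda(1+\lambda^2)\arctan\lambda. \tag{5}
$$
This increases strictly from $0$ to $\infty$ on $[0,1)$. So $G$ is strictly convex, and the minimizer is the solution of $G'(h)=\tau$.

*Part 2.* Let $h=h(\tau)$. By (5), $(1+\lambda^2)^2\le1+\tau$. Therefore
$$
\mu\ge\frac{1-h^2}2=\frac1{2(1+\lambda^2)}\ge\frac1{2\sqrt{1+\tau}} .
$$
Also by (5), $\tau/\lambda$ increases with $\lambda$, so $d\log\tau/d\log\lambda\ge1$. On the other hand, $|d\log\mu/d\log\lambda|=h(1+h)\le2$. These two facts give the second inequality.

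*Part 3.* As $\lambda\to\infty$ we have $\tau\sim\lambda^4$, $\mu\sim1/(2\lambda^2)$ and $G\sim\lambda^2/2$. Thus $\Phi(\tau)=\mu\tau+G\sim\sqrt\tau$.

The closed form of $G$ gives
$$
4(1-h)G(h)=1+\frac{\pi}{\sqrt2}\sqrt{1-h}+O(1-h)\qquad(h\to1).
$$
Hence $4(1-h)G(h)$ attains a maximum $c^2>1$ at some $h_*\in(0,1)$. Since $G(h)\le hs_h$, we have $c^2\le4h_*^3/(1+h_*)<2$.

At $\tau_*=G'(h_*)$, the AM–GM inequality gives
$$
\Phi(\tau_*)=(1-h_*)\tau_*+G(h_*)\ge c\sqrt{\tau_*}.
$$
Conversely, if $\sqrt\tau>c/2$, choose $1-h=c/(2\sqrt\tau)$ to get
$$
\Phi(\tau)\le(1-h)\tau+\frac{c^2}{4(1-h)}=c\sqrt\tau .
$$
If $\sqrt\tau\le c/2$, then $\Phi(\tau)\le\tau\le c\sqrt\tau$. So $c_*=c$. ∎

#### A.1.2 Proof of Proposition 2

*Part 1.* Let $h=\rho(s(\tau))$. If $h=0$, then $L_a(\tau)=\tau\ge\Phi(\tau)$. Otherwise $s(u)\le s_h$ for $u\le\tau$, and (4) with $v=\sqrt{1-a(u)}$ gives
$$
1-\rho(s(u))\sqrt{1-a(u)}\ge(1-h)+g_h(s(u))\,a(u).
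$$
Integrating, and using $s'=a$ almost everywhere, gives $L_a(\tau)\ge(1-h)\tau+G(h)\ge\Phi(\tau)$.

*Part 2.* Let $z=1+s$. By AM–GM, $1-\rho(s)\sqrt{1-a}\ge\frac12(a+1/z)$. Hence
$$
2L_a(\tau)+1\ge z(\tau)+\int_0^\tau\frac{du}{z(u)} .
$$
Multiply by $\tau^{-3/2}$, integrate over $[M,M']$, and exchange the order of integration. With $\ell=\log(M'/M)$,
$$
\begin{aligned}
\int_M^{M'}\frac{2L_a(\tau)+1}{\tau^{3/2}}\,d\tau
&\ge\int_M^{M'}\left[\frac{z(u)}{u^{3/2}}+\frac{2\big(1-\sqrt{u/M'}\big)}{\sqrt u\,z(u)}\right]du\\
&\ge2\sqrt2\int_M^{M'}\Big(1-\sqrt{u/M'}\Big)\frac{du}u\ \ge\ 2\sqrt2\,(\ell-2).
\end{aligned}
$$
The second step uses AM–GM and $\sqrt x\ge x$ on $[0,1]$. Since $\int_M^{M'}\tau^{-3/2}d\tau\le2$, we obtain
$$
\int_M^{M'}\frac{L_a(\tau)}{\sqrt\tau}\,\frac{d\tau}\tau\ge\sqrt2\,\ell-4 .
$$
The measure $d\tau/\tau$ gives $[M,M']$ mass $\ell$, and the claim follows. ∎

#### A.1.3 Proof of Proposition 3

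Draw $\theta\sim N(0,r^2I/d)$ and run $\pi$ indefinitely. Given the first $t$ rounds, the posterior is Gaussian with some mean $m_t$ and covariance
$$
\Sigma_t=\Lambda_t^{-1},\qquad \Lambda_t=\frac d{r^2}I+\sum_{i\le t}x_ix_i^\top .
$$
Define
$$
q_t=\frac{\mathbb E\|m_t\|^2}{r^2}=1-\frac{\mathbb E\operatorname{tr}\Sigma_t}{r^2}\in[0,1).
$$
Since $m_t$ is a martingale, $\mathbb E\|m_t-m_{t'}\|^2=r^2(q_t-q_{t'})$ for $t'\le t$.

**Step 1: A subspace close to every posterior mean.** Let $N=\lceil\sqrt d\rceil$. For $j=0,\dots,N-1$, let $t_j$ be the first $t$ with $q_t\in[j/N,(j+1)/N)$, if there is one. These times are deterministic. Let $\Pi$ be the orthogonal projection onto the span of the vectors $m_{t_j}$. It is random and has rank at most $N$.

For each $t$ there is a $t_j\le t$ with $q_t-q_{t_j}\le1/N$. Since $\|(I-\Pi)m_t\|\le\|m_t-m_{t_j}\|$,
$$
\mathbb E\|(I-\Pi)m_t\|^2\le r^2/N. \tag{6}
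$$
The projection may depend on rounds after $t$. None of the inequalities below requires it to be adapted. Define
$$
\delta=r^2/d^2,\qquad \bar a_t=1-\mathbb E\|\Pi x_{t+1}\|^2\in[0,1],\qquad \bar s_t=\delta\sum_{i=0}^{t-1}\bar a_i .
$$

**Step 2: Reward.** Given the first $t$ rounds, $x_{t+1}$ is independent of $\theta$. By Cauchy–Schwarz and (6),
$$
\begin{aligned}
\mathbb E\langle\theta,x_{t+1}\rangle=\mathbb E\langle m_t,x_{t+1}\rangle
&=\mathbb E\langle m_t,\Pi x_{t+1}\rangle+\mathbb E\langle(I-\Pi)m_t,x_{t+1}\rangle\\
&\le r\sqrt{q_t(1-\bar a_t)}+r/\sqrt N .
\end{aligned} \tag{7}
$$

**Step 3: Information.** For each outcome, choose orthonormal vectors $f_1,\dots,f_{d-N}$ in the kernel of $\Pi$. Then
$$
\operatorname{tr}\Sigma_t\ge\sum_j f_j^\top\Lambda_t^{-1}f_j\ge\sum_j\frac1{f_j^\top\Lambda_tf_j}\ge\frac{(d-N)^2}{\sum_jf_j^\top\Lambda_tf_j}\ge\frac{(d-N)^2}{d^2/r^2+\sum_{i\le t}\big(1-\|\Pi x_i\|^2\big)} .
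$$
The last denominator has expectation $(1+\bar s_t)/\delta$. Jensen's inequality gives $1-q_t\ge(1-N/d)^2/(1+\bar s_t)$, and so
$$
q_t\le\rho(\bar s_t)^2+2N/d .
$$
Substituting into (7) and using $\sqrt d\le N\le2\sqrt d$,
$$
\mathbb E\langle\theta,x_{t+1}\rangle\le r\Big(\rho(\bar s_t)\sqrt{1-\bar a_t}+3d^{-1/4}\Big). \tag{8}
$$

**Step 4: The schedule.** Set $a(u)=\bar a_t$ for $u\in[t\delta,(t+1)\delta)$. On this interval $s(u)\ge\bar s_t$. Summing (8) over $t<T$ therefore gives
$$
\sum_{t=1}^T\mathbb E\langle\theta,x_t\rangle\le rT-\frac{d^2}rL_a(\tau)+3d^{-1/4}rT .
$$
The prior satisfies
$$
\mathbb E\big(\|\theta\|/r-1\big)^2\le\mathbb E\big(\|\theta\|^2/r^2-1\big)^2=2/d. \tag{9}
$$
Hence $\mathbb E\|\theta\|\ge r(1-\sqrt{2/d})$, and
$$
B_T^\pi(r)\ge\frac{d^2}rL_a(\tau)-5d^{-1/4}rT .
$$

By (9), $\mathbb P(\theta\notin\Theta_r)\le2d^{-1/2}$. Since $0\le R_T^\pi(\theta)\le2T\|\theta\|$, Cauchy–Schwarz shows that this event contributes at most $2\sqrt2\,d^{-1/4}rT$ to $B_T^\pi(r)$. Thus
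$$
\sup_{\theta\in\Theta_r}R_T^\pi(\theta)\ge\frac{d^2}rL_a(\tau)-8d^{-1/4}rT .
$$
The identities (1) complete the proof. ∎

### A.2 Unknown horizon

The regret vanishes at $\theta=0$, so fix $\theta\ne0$. For the analysis of Algorithm 1, write
$$
r=\|\theta\|,\qquad e=\theta/r,\qquad \Delta=2br^2/d,\qquad s_k=k\Delta,\qquad c_k=\langle w_k,e\rangle .
$$
Let $\xi\sim N(0,I/d)$, and decompose it as $\xi=\xi_1e+\xi_\perp$ with $\xi_\perp\perp e$. The rounding in Step 2 of the algorithm gives
$$
a_k\le\alpha_k,\qquad \frac1{a_k}\le\frac{1+1/b}{\alpha_k},\qquad a_k\le\frac b{b+1}. \tag{10}
$$

#### A.2.1 Two lemmas on Algorithm 1

**Lemma 1.** *For any rule, the $Z_k$ are independent $N(\theta,I/(2b))$ vectors, and $W_k$ has the law of $\sqrt{s_k}\,e+\xi$ for $k\ge1$. For every $\mu>0$,*
$$
R_T(\theta)\le r+\frac{d^2}r\Big(\mu\tau+3\Delta+\Delta\sum_{k\ge1}\mathbb ED_k\Big),\qquad D_k=\frac{(1-\mu-v_kc_k)_+}{a_k}. \tag{11}
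$$

*Proof.* Condition on the stages before $k$. The sum and the difference of the two noise variables in a pair are independent. So the averages in Step 4 are independent Gaussians, centered at the corresponding coordinates of $\theta$.

Each $f_i$ coordinate has variance $1/(2n_ka_k)=1/(2b)$. Before noise is added, the $w_k$ coordinate has variance $1/(2n_k(d-1)v_k^2)$. This is at most $1/(2b)$, because (10) gives $(d-1)v_k^2\ge(d-1)/(b+1)\ge a_k$. The conditional law of $Z_k$ is therefore $N(\theta,I/(2b))$ for every past. Both distributional claims follow.

A complete pair in stage $k$ incurs regret $2r(1-v_kc_k)$. If round $T$ begins an incomplete pair, it incurs at most $r(1-v_kc_k)+r$. Let $T_k$ be the number of rounds of stage $k$ among the first $T$. Then $\sum_kT_k=T$ and $T_k\le2db/a_k$. On every sample path,
$$
\sum_{t\le T}\big(r-\langle\theta,x_t\rangle\big)\le r+r\mu T+r\sum_{k\ge0}T_k(1-\mu-v_kc_k)\le r+r\mu T+2bdr\sum_{k\ge0}D_k .
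$$
Finally, $D_0\le3$, $r\mu T=(d^2/r)\mu\tau$ and $2bdr=(d^2/r)\Delta$. ∎

Under either of our rules, $D_k$ is a deterministic function of $k$ and $W_k$. The right side of (11) thus depends only on the marginal laws of the $W_k$. **When bounding it, we may and do set $W_k=\sqrt{s_k}\,e+\xi$ with one common $\xi$.** Define
$$
\kappa=\frac{|\xi_1|}{\|\xi\|},\qquad Y=(1+\kappa)\max(1,\|\xi\|^2),\qquad K=\frac{Y^2}{1-\kappa^2}.
$$

**Lemma 2.** *Suppose that $\varepsilon/\hat z_k\le\alpha_k\le1/(\varepsilon\hat z_k)$ for all $k\ge1$ and some $\varepsilon\in(0,1]$. Then*
$$
D_k\le\Big(1+\frac1b\Big)\Big(\frac Y\varepsilon-\varepsilon\mu(1-\kappa^2)s_k\Big)_+,\qquad
\Delta\sum_{k\ge1}D_k\le\Big(1+\frac1b\Big)\frac K{2\varepsilon^3\mu}. \tag{12}
$$
*Moreover, $\mathbb EK\le1+Cd^{-1/2}$ and $\mathbb EK^2\le C$.*

*Proof.* We drop the index $k$ and first show that $(1-vc)/\alpha\le Y/\varepsilon$.

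Suppose $c\ge0$. Since $v\ge\sqrt{1-\alpha}$, we have $vc\ge\min(1-\alpha,c^2)$. Hence $1-vc\le\max(\alpha,1-c^2)$. The identity $1-c^2=\|\xi_\perp\|^2/\|W\|^2$ gives $(1-c^2)\hat z\le\max(1,\|\xi\|^2)$. The claim follows from $1/\alpha\le\hat z/\varepsilon$.

Suppose $c<0$. Then $|\sqrt s+\xi_1|\le|\xi_1|$, which implies $\|W\|\le\|\xi\|$ and $|c|\le\kappa$. Hence $(1-vc)/\alpha\le(1+\kappa)\hat z/\varepsilon\le Y/\varepsilon$.

Next, $\|W\|$ is at least the distance from $\sqrt s\,e$ to the line spanned by $\xi$. Therefore
$$
1/\alpha\ge\varepsilon\|W\|^2\ge\varepsilon s(1-\kappa^2).
$$
Together with (10), these bounds prove the first inequality in (12). Its right side is nonincreasing in $s_k$, so the Riemann sum is at most the integral over $s\in[0,\infty)$. This proves the second inequality.

For the moments, $\|\xi\|\le\|\xi_\perp\|+|\xi_1|$ gives
$$
K\le\Big(1+\frac{2|\xi_1|}{\|\xi_\perp\|}\Big)^2\max(1,\|\xi\|^4).
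$$
The two factors are independent, since one depends on the direction of $\xi$ and the other on its norm. The ratio $|\xi_1|/\|\xi_\perp\|$ has second moment $1/(d-3)$ and fourth moment $3/((d-3)(d-5))$. Also $\mathbb E(\|\xi\|^2-1)^2=2/d$ and $\mathbb E\|\xi\|^8\le C$. Thus
$$
\mathbb EK\le\big(1+2/\sqrt{d-3}\big)^2\big(1+\sqrt{2/d}\big)^2,\qquad \mathbb EK^2\le C. \qquad ∎
$$

#### A.2.2 Proof of Theorem 3

If $\tau\le1/2$, then $R_T(\theta)\le2rT\le\sqrt2\,d\sqrt T$ by (1). Suppose $\tau>1/2$. Rule (2) satisfies Lemma 2 with $\varepsilon=1$. By (1), (11) and (12),
$$
\frac{R_T(\theta)}{d\sqrt T}\le\frac1d+\frac1{\sqrt\tau}\Big(\mu\tau+3\Delta+\frac{1+Cd^{-1/2}}{2\mu}\Big).
$$
The number $\mu$ appears only in the analysis, so we may take $\mu=1/\sqrt{2\tau}$. Since $\Delta\le4d^{-1/2}$, the right side is at most $\sqrt2+Cd^{-1/2}$. ∎

#### A.2.3 Proof of Theorem 4

Let $a$ be the schedule from Proposition 3. By Proposition 2, there is a $\tau_0\in[d^{1/8},d^{1/4}]$ with
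$$
L_a(\tau_0)/\sqrt{\tau_0}\ge\sqrt2-32/\log d .
$$
Put $\delta=r^2/d^2\le d^{-2}$, $T=\lceil\tau_0/\delta\rceil$ and $\tau=T\delta\in[\tau_0,\tau_0+\delta]$. Since $L_a$ is nonnegative and nondecreasing, and $\tau_0\ge1$,
$$
L_a(\tau)/\sqrt\tau\ge\sqrt2-32/\log d-\delta .
$$
The error term in Proposition 3 is at most $8\sqrt2\,d^{-1/8}$. This proves the first claim.

For $r\le1/2$ the shell $\Theta_r$ lies in the unit ball. As $r\to0$, the horizon just constructed tends to infinity. This proves the second claim. ∎

### A.3 Known horizon

#### A.3.1 Proof of Theorem 5

We first show that restricting the exploration level costs little in the deterministic problem.

**Lemma 3.** *Let $h\in(0,1)$, $\gamma\in(0,1]$, $s\ge0$ and $z=1+s$. Put $F(\alpha)=(h-\rho(s)\sqrt{1-\alpha})/\alpha$. There is an $\alpha^\circ\in[\gamma/z,\ \min(1,1/(\gamma z))]$ such that*
$$
F(\alpha^\circ)\le\begin{cases}g_h(s)+\gamma,& s\le s_h,\\ 1,& s_h<s\le s_h+2\gamma(1+s_h),\\ 0,& s>s_h+2\gamma(1+s_h).\end{cases}
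$$

*Proof.* Write $\rho=\rho(s)$ and $v=\sqrt{1-\alpha}$. Then
$$
F(\alpha)=\frac{h-\rho}\alpha+\frac\rho{1+v}. \tag{13}
$$

Suppose $s\le s_h$. By (4), $F(\alpha)=g+g(v-v^*)^2/\alpha$, where $g=g_h(s)\le1$. Let $\alpha^*=1-(v^*)^2$. There are three cases.

- If $\alpha^*$ lies in the interval, take $\alpha^\circ=\alpha^*$. Then $F(\alpha^\circ)=g$.
- If $\alpha^*<\gamma/z$, take $\alpha^\circ=\gamma/z$. Then $0\le v^*-v\le1-v\le\alpha^\circ$, so $F(\alpha^\circ)\le g+\gamma$.
- If $\alpha^*>1/(\gamma z)$, take $\alpha^\circ=1/(\gamma z)$. Then $v\ge v^*$, so $\rho=2gv^*\le g(1+v)$. Also $h-\rho\le1-\rho^2=1/z$. By (13), $F(\alpha^\circ)\le\gamma+g$.

Suppose $s>s_h$, and take $\alpha^\circ=\gamma/z$. Since $\rho>h$, (13) gives $F(\alpha^\circ)\le1$. If in addition $z\ge(1+2\gamma)(1+s_h)$, then
$$
\rho-h\ge\frac{\rho^2-h^2}2=\frac12\Big(\frac1{1+s_h}-\frac1z\Big)\ge\frac\gamma z ,
$$
and (13) gives $F(\alpha^\circ)\le0$. ∎

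We now prove the theorem. Recall that $\varepsilon=d^{-1/48}$, and put $\eta=d^{-1/4}$, so that $\sqrt\eta=\varepsilon^6$. If $\tau<\varepsilon$, then $R_T(\theta)\le2rT\le2\sqrt\varepsilon\,d\sqrt T$, which suffices.

Assume $\tau\ge\varepsilon$. We apply Lemma 1 with $\mu=1-h$, where $h=h(\tau)$. Rule (3) satisfies the hypothesis of Lemma 2. Define the event
$$
\mathcal E=\big\{|\xi_1|\le\eta,\ \ \big|\|\xi\|^2-1\big|\le\eta\big\}.
$$

**Step 1: The complement of $\mathcal E$.** Chebyshev's inequality gives $\mathbb P(\mathcal E^c)\le3/(d\eta^2)=3\eta^2$. By Lemma 2 and Cauchy–Schwarz,
$$
\mathbb E\Big[\mathbf 1_{\mathcal E^c}\,\Delta\sum_{k\ge1}D_k\Big]\le\frac{C\eta}{\varepsilon^3\mu}\le\frac{C\varepsilon}\mu .
$$

**Step 2: Early and late stages.** On $\mathcal E$ we have $Y/(1-\kappa^2)\le2$. By (12), $D_k\le C/\varepsilon$ for all $k\ge1$, and $D_k=0$ when $s_k>2/(\varepsilon^2\mu)$. The stages with $s_k<\sqrt\eta$ contribute at most $C\sqrt\eta/\varepsilon\le C\varepsilon$ to $\Delta\sum_{k\ge1}D_k$.

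**Step 3: The remaining stages.** Work on $\mathcal E$, and fix $k$ with $\sqrt\eta\le s_k\le2/(\varepsilon^2\mu)$. Write $s=s_k$, $z=1+s$ and $\rho=\rho(s)$. Since $\|W_k\|^2=s+2\sqrt s\,\xi_1+\|\xi\|^2$,
$$
\big|\|W_k\|^2-z\big|\le2\eta z,\qquad|\hat z_k-z|\le2\eta z. \tag{14}
$$
We have
$$
1-\rho^2=\frac1z,\qquad 1-\hat\rho_k^2=\frac1{\hat z_k},\qquad 1-c_k^2=\frac{\|\xi_\perp\|^2}{\|W_k\|^2}.
$$
So $\hat\rho_k^2$ and $c_k^2$ are both within $C\eta/z$ of $\rho^2$. Moreover, $c_k>0$ because $\sqrt s>\eta$, and $\rho\ge\eta^{1/4}/2$. It follows that
$$
|\hat\rho_k-\rho|+|c_k-\rho|\le C\sqrt\eta/z .
$$

Next, $\hat\tau_k/\tau=(\hat z_k-1)/s$. By (14), this ratio differs from $1$ by at most $2\eta z/s\le4\sqrt\eta$. Part 2 of Proposition 1 and the bound $\mu z\le3/\varepsilon^2$ give
$$
|\hat h_k-h|\le C\sqrt\eta\,\mu\le\frac{C\sqrt\eta}{\varepsilon^2z}.
$$

Let $F_k$ and $\alpha_k^\circ$ be the function and the level from Lemma 3, with $s=s_k$ and $\gamma=2\varepsilon$. By (14), $\hat z_k/z\in[1/2,2]$. Hence $\alpha_k^\circ$ is feasible in (3), and every feasible $\alpha$ is at least $\varepsilon/(2z)$. On the feasible interval we therefore have
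$$
|\widehat F_k-F_k|\le C\sqrt\eta/\varepsilon^3=C\varepsilon^3 .
$$
As $\alpha_k$ minimizes $\widehat F_k$, this gives $F_k(\alpha_k)\le F_k(\alpha_k^\circ)+C\varepsilon^3$.

Since $v_k\ge\sqrt{1-\alpha_k}$, we also have $h-v_kc_k\le h-\rho\sqrt{1-\alpha_k}+|c_k-\rho|$. With (10), we conclude that
$$
D_k\le(1+1/b)\big(F_k(\alpha_k^\circ)_++C\varepsilon^3\big).
$$

**Step 4: Summation.** Step 3 covers at most $2/(\varepsilon^2\mu\Delta)$ stages. The terms $C\varepsilon^3$ thus contribute at most $C\varepsilon/\mu$ to $\Delta\sum_kD_k$. Since $g_h$ is nonincreasing, Lemma 3 gives
$$
\Delta\sum_{k\ge1}F_k(\alpha_k^\circ)_+\le G(h)+2\varepsilon s_h+4\varepsilon(1+s_h)+\Delta .
$$
We have $G(h)\le1+s_h\le1/\mu$, and both $\Delta$ and $1/b$ are at most $4d^{-1/2}$. Combining the four steps,
$$
3\Delta+\Delta\sum_{k\ge1}\mathbb ED_k\le G(h)+C\varepsilon/\mu .
$$
Insert this into (11), and use $\mu\tau+G(h)=\Phi(\tau)$ and $1/\mu\le2\sqrt{1+\tau}$. Since $\tau\ge\varepsilon$,
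$$
\frac{R_T(\theta)}{d\sqrt T}\le\frac1d+\frac{\Phi(\tau)}{\sqrt\tau}+C\varepsilon\sqrt{1+1/\tau}\le\frac{\Phi(\tau)}{\sqrt\tau}+C\sqrt\varepsilon. \qquad ∎
$$

#### A.3.2 Proof of Theorem 6

The upper bound follows from Theorem 5, because $\|\theta\|\le1$ implies $\tau\le T/d^2$.

For the lower bound, choose $\tau_0\le\min(T/d^2,\tau_*)$ with $\Phi(\tau_0)/\sqrt{\tau_0}=\Psi(T/d^2)$. Set
$$
r=\frac{d\sqrt{\tau_0/T}}{1+d^{-1/4}},\qquad\text{so that}\qquad \tau=\frac{\tau_0}{(1+d^{-1/4})^2}.
$$
The shell $\Theta_r$ then lies in the unit ball. Concavity and $\Phi(0)=0$ give $\Phi(\tau)\ge(\tau/\tau_0)\Phi(\tau_0)$. By Propositions 2 and 3,
$$
\frac{V(d,T)}{d\sqrt T}\ge\frac{\Psi(T/d^2)}{1+d^{-1/4}}-8d^{-1/4}\sqrt{\tau_*}\ge\Psi(T/d^2)-Cd^{-1/4}. \qquad ∎
$$

#### A.3.3 Proof of Corollary 1

Part 1 follows from Theorems 3, 4 and 6.

For part 2, Theorem 4 provides $T$ and $\theta\in\Theta_r$ with $R^\pi_T(\theta)\ge(\sqrt2-o(1))\,d\sqrt T$ and $\|\theta\|^2T/d^2\ge d^{1/8}/4$. By Theorem 5 and part 3 of Proposition 1, $R_T^{\pi_T}(\theta)\le(1+o(1))\,d\sqrt T$. ∎

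### A.4 Thompson sampling

#### A.4.1 Proof of Theorem 7

Use the notation $m_t$, $\Sigma_t$, $q_t$ and $\delta$ from Section A.1.3. Put $p_t=1-q_t$ and $\zeta=\sqrt{2/d}$. Let $\tilde\theta_t$ be the posterior sample that determines $x_{t+1}$. Its marginal law is the prior, so (9) gives
$$
\mathbb E\|x_{t+1}-\tilde\theta_t/r\|^2\le\zeta^2 .
$$
Since $\mathbb E\langle m_t,\tilde\theta_t\rangle=r^2q_t$, the Bayes regret in round $t+1$ is
$$
\mathbb E\|\theta\|-\mathbb E\langle m_t,x_{t+1}\rangle\le r(p_t+\zeta). \tag{15}
$$

We next bound $p_t$. By Jensen's inequality,
$$
\mathbb E\|\Sigma_t\tilde\theta_t\|^2\ge\mathbb E\operatorname{tr}\Sigma_t^3\ge r^6p_t^3/d^2 .
$$
Since $\Sigma_t\preceq(r^2/d)I$, the triangle inequality in $L^2$ gives
$$
\big(\mathbb E\|\Sigma_tx_{t+1}\|^2\big)^{1/2}\ge\frac{r^2}d\big(p_t^{3/2}-\zeta\big).
$$
By the Sherman–Morrison formula and $r\le1$,
$$
p_t-p_{t+1}=\frac1{r^2}\,\mathbb E\frac{\|\Sigma_tx_{t+1}\|^2}{1+x_{t+1}^\top\Sigma_tx_{t+1}}\ge\delta\,\frac{(p_t^{3/2}-\zeta)_+^2}{1+1/d}\ge\delta\big(p_t^3-\beta^3\big),
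$$
where $\beta=(4/\sqrt d)^{1/3}$.

Let $o_t=(p_t-\beta)_+\le1$. The sequence $p_t$ is nonincreasing, and $p^3-\beta^3\ge(p-\beta)^3$ for $p\ge\beta$. Hence $o_{t+1}\le o_t-\delta o_t^3$. Whenever $o_{t+1}>0$, this implies $o_{t+1}^{-2}\ge o_t^{-2}+2\delta$. Therefore
$$
o_t\le(1+2\delta t)^{-1/2}\le\big(2\delta(t+1)\big)^{-1/2}.
$$
Summing (15) over $t<T$ gives
$$
B_T^{\mathrm{TS}}(r)\le r\sqrt{2T/\delta}+(\beta+\zeta)\,rT\le\sqrt2\,d\sqrt T+4d^{-1/6}\,rT .
$$
For $T\le2d^{9/4}/r^2$, the last term is at most $Cd^{-1/24}\,d\sqrt T$. Theorem 4 supplies the matching lower bound within the same range of horizons. ∎
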